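# A Cube-Root Law for Individually Fair Tree Boosting on Features with Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many trees individually fair gradient boosting needs. The objective is the adversarial risk used by Vargo, Zhang, Yurochkin and Sun (2021), with a fair metric that projects out a sensitive subspace. The benchmark is the best convex combination of trees of bounded size and range. For the ordinary logistic risk, $T$ trees come within $O(1/T)$ of this benchmark in every dimension. We show that for the adversarial logistic risk the worst case over all dimensions is $\Theta(T^{-1/3})$, provided the features have bounded densities and the budget and sensitive dimension are fixed. The lower bound holds however the trees are trained or combined. Correspondingly, a margin $\gamma$ requires $\Theta(\gamma^{-3})$ trees in the worst case, although $O(\gamma^{-2})$ smooth base learners solve our hard example. The upper bound comes from an idealized boosting algorithm that is not computationally efficient.

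## 1 Introduction

Boosted trees are widely used for decisions about people, so it matters what it costs to make them fair. Individual fairness asks a model to give comparable treatment to people who are close in a fair metric. Yurochkin et al. (2020) express this through an adversary who moves the data in that metric, subject to a transport budget. Vargo et al. (2021) bring this objective to boosted trees with an algorithm called BuDRO, which adds one tree per round.

The convergence analysis of BuDRO rests on a lemma stating that the adversarial cost is as smooth as the ordinary one. If that were so, $O(1/\eta)$ trees would give excess cost $\eta$, as they do without fairness. We show that the worst-case number is $\Theta(1/\eta^3)$. Our main contributions, for projection metrics and features with bounded densities, are:

1. We construct a problem on which every ensemble of $T$ trees has excess adversarial logistic risk $\Omega((S^2B^2\epsilon/T)^{1/3})$, for $T\ge S^2B^2\epsilon$ and sufficiently many features. Here $S$ is the number of splits per tree, $B$ is the density bound and $\epsilon$ is the budget. The bound also holds for BuDRO's training cost in the large sample limit.
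2. We match this bound in $T,S,B$ and $\epsilon$, up to a lower-order term $\tilde O(\sqrt{(k+1)/T})$, where $k$ is the sensitive dimension. The number of features does not appear.
3. We show that the dependence on $k$ is necessary up to a logarithm, for fixed $S\ge3$ and $B\ge4$, large $k$ and $k\le T\le k^{3/2}$.

## 2 The cost of individual fairness in gradient boosting

### 2.1 Adversarial risk of tree ensembles

Let $\mathcal X\subset[0,1]^d$ be compact, and let $P$ be a distribution on $\mathcal X\times\{\pm1\}$. As in the experiments of Vargo et al., the fair metric is $d_x(x,x')=\|Q(x-x')\|_2$ for an orthogonal projection $Q$. The *sensitive subspace* $\ker Q$ has dimension $k$ and need not be aligned with the axes.

Fix $\epsilon>0$. An *attack* is a random triple $(X,Y,Z)$ with $(X,Y)\sim P$, $Z\in\mathcal X$ and $\mathbb E\,d_x^2(X,Z)\le\epsilon$. The *adversarial risk* is
$$L_r(f)=\sup_{\text{attacks}}\mathbb E\,\ell(f(Z),Y).$$
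BuDRO approximates it by the *restricted cost* $L(f)$, in which $P$ is replaced by the empirical distribution $P_n$ and $\mathcal X$ by the training inputs. The logistic loss is $\ell(u,y)=\log(1+e^{-yu})$.

A *split* $(j,a)$ is the test $\mathbf 1\{x_j>a\}$. Let $\mathcal H$ be the set of trees with at most $S\ge1$ splits and values in $[-1,1]$. Let $\mathcal F_T$ be the set of real linear combinations of $T$ such trees. The benchmark and the effective budget are
$$L_*=\inf_{f\in\operatorname{conv}\mathcal H}L_r(f),\qquad \bar\epsilon=S^2B^2\epsilon,$$
with $B$ as in Assumption 3.1. The notation $\lesssim$ hides only absolute constants.

### 2.2 Why a cube root appears

Consider stumps, and suppose the adversary would like to shift every feature by $\Delta$. The ensemble notices only the features that cross a threshold. About $T\Delta$ features do so, and moving each costs $\Delta^2$. The adversary can therefore imitate the whole shift at cost $T\Delta^3$, and can afford $\Delta\approx(\epsilon/T)^{1/3}$.

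The upper bound must show that no attack does better, including attacks that combine many step lengths with free movement in the sensitive subspace. Short steps can be taken in many features, but they rarely affect a given tree. Long steps affect trees often, but the budget permits few of them. We exploit this by smoothing the adversary at a different temperature for each step length.

### 2.3 Related work

**Ensemble size.** Maurey's sampling argument gives the rate $1/T$ for smooth risks (see Barron, 1993). Freund (1995) identified $\gamma^{-2}$ as the round complexity of ordinary boosting. For worst-case objectives, the standard tool is sampling with a uniform deviation bound (Lipton & Young, 1994; Montasser et al., 2019). Here it gives $\tilde O(\sqrt{d/T})$, which is vacuous when $d\ge T$. We know of no earlier dimension-free bound for $L_r$, or matching lower bound.

**Robust and non-smooth boosting.** Chen et al. (2019), Andriushchenko & Hein (2019) and Wang et al. (2020) train or verify robust tree ensembles. Abernethy et al. (2021) boost weak learners that are individually robust, which we do not assume. Grubb & Bagnell (2011) treat non-smooth objectives under an edge condition. Blanchet et al. (2019) observe that a distributionally robust boosting cost typically lacks a Lipschitz gradient.

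**Techniques.** Our hard example has many weakly informative features, as in Tsipras et al. (2019). Our algorithm uses the game view of boosting (Freund & Schapire, 1996) and nested exponential weights (Cesa-Bianchi et al., 2017; Martin et al., 2022). We remove a logarithm by repeated halving, as in Matoušek et al. (1993). The new ingredients are the hierarchy of attacks on trees and its analysis under a density bound.

## 3 Theoretical results

We use two assumptions. All proofs are in Appendix A.

**Assumption 3.1 (bounded densities).** For every set $J$ of features, $(X_j)_{j\in J}$ has a Lebesgue density bounded by $B^{|J|}$.

**Assumption 3.2 (loss).** The loss $\ell(\cdot,y)$ is convex and 1-Lipschitz.

Assumption 3.1 forces $B\ge1$. It holds when the features are independent given a latent variable and have conditional densities at most $B$. An example is arbitrary data with independent uniform noise of width $1/B$ added to each feature.

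**Theorem 3.3 (lower bound).** Let $\ell$ be logistic, $B\ge2$, $k\ge0$ and $p\ge1$. Let $\mathcal X=[0,2/B]^{p+k}$, with the last $k$ features sensitive. There is a distribution $P$ satisfying Assumption 3.1, with input density bounded away from zero, such that for all $T\ge\bar\epsilon$,
$$\inf_{f\in\mathcal F_T}L_r(f)-L_*\ \ge\ \frac1{400}\Big(\frac{\bar\epsilon}{T}\Big)^{1/3}-\frac1{8p}-2\sqrt{\frac{\bar\epsilon}{p}}.\tag{1}$$
This remains true if $f$ is any function of the outcomes of $ST$ splits. For i.i.d. training data, the right side of (1) is almost surely also a lower bound on
$$\liminf_{n\to\infty}\Big(\inf_{\mathcal F_T}L-\inf_{\operatorname{conv}\mathcal H}L\Big).$$

For fixed $\bar\epsilon$, a large multiple of $T^{2/3}$ features makes the first term of (1) dominant. Letting $B$ grow with $T$ shows that there is no dimension-free rate without a density bound.

The theorem contradicts the smoothness lemma in Appendix A.1 of Vargo et al. That lemma would make $\nabla L$ Lipschitz with constant $1/(4n)$ in the vector of predictions. Averaging $T$ trees sampled from any $f\in\operatorname{conv}\mathcal H$ would then raise $L$ by at most $1/(8T)$ in expectation, on every training set.

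The limit in $n$ matters only for the restricted cost, where sampling always achieves $O(\sqrt{\log(2n)/T})$. The bound on $L_r$ applies to the output of BuDRO at every sample size.

**Theorem 3.4 (upper bound).** Under Assumptions 3.1 and 3.2, for every $T$ there is an average $f_T$ of $T$ trees in $\mathcal H$ with
$$L_r(f_T)-L_*\ \lesssim\ \Big(\frac{\bar\epsilon}{T}\Big)^{1/3}+\sqrt{\frac{k+1}{T}}\,\log(3SBT).\tag{2}$$

Thus, for the logistic loss and $B\ge2$, the worst-case excess risk is within absolute constant factors of $(S^2B^2\epsilon/T)^{1/3}$ as $T\to\infty$. The second term of (2) cannot be dropped.

**Proposition 3.5 (sensitive dimension).** Let $\ell$ be logistic, and fix $S\ge3$, $B\ge4$ and $\epsilon>0$. For all large $k$ and $k\le T\le k^{3/2}$, there is a problem satisfying Assumption 3.1, with at most $k$ sensitive dimensions and a non-product input space, on which
$$\inf_{\mathcal F_T}L_r-L_*\ge\frac1{84S}\sqrt{\frac kT}.$$

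The cube root also has a margin form. Say that a problem has *fair margin* $\gamma$ if some $f\in\operatorname{conv}\mathcal H$ has $\mathbb E(1-Yf(Z)/\gamma)_+\le0.1$ under every attack. The *adversarial error* of $f$ is the supremum of $\mathbb P(Yf(Z)\le0)$ over attacks.

**Corollary 3.6.** Let $0<\gamma\le1/4$ and $B\ge2$. Under Assumption 3.1, fair margin $\gamma$ implies that adversarial error at most $0.2$ is attainable with
$$T\lesssim\frac{\bar\epsilon}{\gamma^3}+\frac{k+1}{\gamma^2}\log^2\frac{3SB(k+1)}{\gamma}$$
trees. Conversely, there is such a problem on which every ensemble of $T\le\bar\epsilon/(8\gamma^3)$ trees has adversarial error at least $1/2$. On that problem, an average of $O((1+\bar\epsilon)/\gamma^2)$ smooth functions of single features has adversarial error at most $0.05$.

## 4 Multiscale fair gradient boosting

Theorem 3.4 is derived from the following algorithm. It uses exact expectations under $P$ and sums over exponentially many cells. We count only its calls to the tree learner.

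Let $\Sigma$ be a finite set of candidate splits. Let $\mathcal H'\subset\mathcal H$ be a nonempty closed family of trees that use only these splits. The splits divide $\mathbb R^d$ into product cells $C=\prod_jC_j$, and we keep those that meet $\mathcal X$. Define $c_x(C)=\inf_{z\in C\cap\mathcal X}d_x^2(x,z)$ and
$$m=\max\Big\{1,\frac{|\Sigma|}{ST}\Big\},\qquad\kappa=1+\log m,\qquad\rho=\Big(\frac{\kappa\epsilon}{SBT}\Big)^{1/3}+\frac1{SBT}.$$

**A softmax with one temperature per scale.** Set $\operatorname{lev}(t)=0$ if $|t|\le\rho$, and $\operatorname{lev}(t)=l\ge1$ if $2^{l-1}\rho<|t|\le2^l\rho$. Fix a base point $b\in\mathbb R^d$, a set $J$ of *frozen* features, and a nonempty family $\mathcal D$ of cells that have the same intervals on $J$. The level of a split $(j,a)$ is $\operatorname{lev}(b_j-a)$.

For $C\in\mathcal D$ and each $j\notin J$ with $b_j\notin C_j$, record the split at the endpoint of $C_j$ nearer to $b_j$. These splits determine $C$. Let $A_l(C)$ be the set of recorded splits of level $l$.

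An *$l$-class* is a maximal subset of $\mathcal D$ on which $A_i$ is constant for all $i\ge l$. The 0-classes are singletons, and for large $l$ the only class is $\mathcal D$. Let $\beta_0=1/m$ and $\beta_l=3^l$ for $l\ge1$. For $g:\mathcal D\to\mathbb R$, put $\Phi_{\{C\}}(g)=g(C)$. For an $(l+1)$-class $E$, put
$$\Phi_E(g)=\beta_l\log\sum_{l\text{-classes }E'\subset E}\exp\big(\Phi_{E'}(g)/\beta_l\big).$$
The function $\Phi=\Phi_{\mathcal D}$ is smooth and nondecreasing, commutes with adding constants, and satisfies $\Phi(g)\ge\max g$. Its gradient is a probability vector on $\mathcal D$.

For a collection $\Gamma$ of splits with nonnegative weights $w_{j,a}$, equal to one unless specified, define
$$W_{b,J}(\Gamma)=\sum_{(j,a)\in\Gamma,\ j\notin J}w_{j,a}\,3^{-\operatorname{lev}(b_j-a)}.$$
For a tree $h$, we write $W_{b,J}(h)$ for this quantity on its splits. Also define
$$\bar c_b(C)=\sum_j\operatorname{dist}(b_j,C_j)^2\,\mathbf 1\{\operatorname{dist}(b_j,C_j)>\rho\}.$$

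**Experts for the sensitive subspace.** Let $V$ be a $\rho/2$-net, in the sup norm, of $\{v\in\ker Q:\|v\|_\infty\le1+T\}$. By the volume bound, we can take
$$|V|\le(1+4(1+T)/\rho)^k\le(3SBT)^{2k}.$$
Let $q=\lceil(2k+1)\log(3SBT)\rceil$. For $0\le i\le T$, let $\ell_i(\cdot,y)$ be a supporting line of $\ell(\cdot,y)$ at $-1+2i/T$. On $[-1,1]$ we have $\ell-2/T\le\max_i\ell_i\le\ell$.

An *expert* $\omega=(v,J,I,i)$ consists of a shift $v\in V$, a set $J$ of at most $q$ features occurring in $\Sigma$, a choice $I$ of one cell interval for each of them, and a line index $i$. The number of experts is at most $e^D$, where
$$D=\log\big(|V|(2|\Sigma|+1)^q(T+1)\big).$$
At input $x$, the expert uses base point $x+v$, frozen set $J$, and the family
$$\mathcal D_\omega(x)=\{C:\ C\text{ has intervals }I\text{ on }J,\ \ \bar c_{x+v}(C)\le4c_x(C)\}.$$
Experts with an empty family are omitted. Write $\Phi_\omega$ and $W_\omega$ for the resulting softmax and weight. With $\beta=\sqrt{T/D}$, define
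$$G_{\omega,t}(x,y,\lambda)=\Phi_\omega\Big(\sum_{s\le t}\ell_i(h_s(\cdot),y)-\lambda c_x(\cdot)\Big)-2\sum_{s\le t}W_\omega(h_s)-\frac{W_\omega(\Sigma)}m,\tag{3}$$
$$F_t(x,y,\lambda)=\beta\log\sum_\omega\exp\big(G_{\omega,t}(x,y,\lambda)/\beta\big).$$

> **Algorithm 1: Multiscale fair gradient boosting**
>
> For $t=0,\dots,T-1$:
> 1. Choose $\lambda_t\ge0$ to minimize $\lambda\epsilon+\mathbb E F_t(X,Y,\lambda)$.
> 2. Form the following law of $(X,Y,\omega,C)$. Draw $(X,Y)\sim P$. Draw $\omega$ with probability proportional to $\exp(G_{\omega,t}(X,Y,\lambda_t)/\beta)$. Draw $C$ from $\nabla\Phi_\omega$, evaluated at its argument in (3).
> 3. Choose $h_{t+1}\in\mathcal H'$ to minimize $\mathbb E\,\ell_i(h(C),Y)$ under this law.
>
> Return $f_T=\frac1T\sum_{t=1}^Th_t$.

Since $\ell_i$ is affine, step 3 finds the tree best correlated with a set of pseudo-residuals.

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies
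$$L_r(f_T)-\inf_{\operatorname{conv}\mathcal H'}L_r\ \lesssim\ \Big(\frac{\bar\epsilon\log(2+|\Sigma|/(ST))}{T}\Big)^{1/3}+\sqrt{\frac{(k+1)\log(3SBT)\log(2+|\Sigma|)}{T}}.$$

## 5 Summary and discussion

Under a density bound and a projection metric, the fairness adversary changes the dimension-free rate of tree ensembles from $T^{-1}$ to $T^{-1/3}$. The obstruction lies in what $T$ trees can represent, so no better optimizer can remove it. Our results are worst-case over dimensions and do not exclude faster rates on a fixed low-dimensional problem. We leave open whether an efficient algorithm attains the rate, and the exact dependence on $k$ outside the range of Proposition 3.5.

## A Proofs of theoretical results

### A.1 The cube-root lower bound

Let $w=2/B$ and $\psi(t)=\cos(\pi St/w)$. For $|\theta|\le1/2$, let $\nu_\theta$ be the product distribution on $[0,w]^{p+k}$ whose first $p$ coordinates have density $(1+\theta\psi)/w$ and whose other coordinates are uniform. All these densities lie in $[1/(2w),B]$, so every mixture of the $\nu_\theta$ satisfies Assumption 3.1.

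Our comparator is $f^\circ(x)=\frac1p\sum_{j\le p}\psi(x_j)$. For $u\in(-1,1)$, the function $\operatorname{sign}(\psi-u)$ has $S$ sign changes on $[0,w]$. It therefore agrees with a tree in $\mathcal H$ wherever $\psi\ne u$. Averaging over finer and finer grids of $u$ shows that $f^\circ$ is a uniform limit of members of $\operatorname{conv}\mathcal H$.

Under $\nu_\theta$, $f^\circ$ has mean $\theta/2$ and variance at most $1/p$. It is $2SB/\sqrt p$-Lipschitz in $d_x$, so every attack satisfies
$$\mathbb E|f^\circ(Z)-f^\circ(X)|\le2\sqrt{\bar\epsilon/p}.\tag{4}$$

We use an elementary fact about distribution functions on a common interval. If two of them differ by at most $\delta$, and one has density at least $c$, then their quantile functions differ by at most $\delta/c$.

**Lemma A.1.** Let $(\theta,\theta',Y)$ be random, with $\theta,\theta'\in[-\frac12,\frac12]$ and $|\theta-\theta'|\le\Delta$. For any list of at most $ST$ splits, there are random $X,X',Z\in\mathcal X$ such that:

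- given $(\theta,\theta',Y)$, we have $X\sim\nu_\theta$ and $X'\sim\nu_{\theta'}$;
- every listed split has the same outcome at $Z$ as at $X'$;
- $\mathbb E\,d_x^2(X,Z)\le T\Delta^3/(S^2B^2)$.

*Proof.* Give $X$ and $X'$ the same sensitive coordinates. Couple their other coordinates by quantiles, independently over $j$. The coordinate distribution function is $t/w+\theta\sin(\pi St/w)/(\pi S)$, so the two distribution functions differ by at most $\delta=\Delta/(\pi S)$. Hence $|X_j-X'_j|\le2w\delta$, and a given split separates $X_j$ from $X'_j$ with probability at most $\delta$.

Set $Z_j=X'_j$ if a listed split separates them, and $Z_j=X_j$ otherwise. The expected cost is at most
$$ST\cdot\delta\cdot(2w\delta)^2=\frac{16}{\pi^3}\cdot\frac{T\Delta^3}{S^2B^2}.\qquad\square$$

**Proof of Theorem 3.3.** Draw $\theta$ uniformly from $[-\frac12,\frac12]$. Given $\theta$, independently draw $X\sim\nu_\theta$ and a label $Y$ with mean $\mu(\theta)=\tanh(\theta/4)$. This defines $P$.

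The log-odds of $Y$ given $\theta$ are $\theta/2$. So $\mathbb E\,\ell(\theta/2,Y)$ equals the conditional entropy $H(Y\mid\theta)$. Taylor's theorem, $\ell''\le1/4$ and (4) give
$$L_*\le L_r(f^\circ)\le H(Y\mid\theta)+\frac1{8p}+2\sqrt{\bar\epsilon/p}.\tag{5}$$

Let $\tau=(\bar\epsilon/T)^{1/3}\le1$. Given $Y=y$, the density of $\theta$ is $1+y\mu\ge7/8$. Couple $\theta$ by quantiles to a variable $\theta'$ with conditional density $1+y(1-\tau)\mu$. The distribution functions differ by at most $\tau\int_0^{1/2}(t/4)\,dt=\tau/32$, so $|\theta-\theta'|\le\tau/28$.

Apply Lemma A.1 to the splits of $f$. The resulting attack has cost strictly below $\epsilon$. The vector $O$ of split outcomes at $Z$ is a function of $X'$, so it is independent of $Y$ given $\theta'$. Since $f(Z)$ is a function of $O$,
$$L_r(f)\ge H(Y\mid O)\ge H(Y\mid\theta').$$

The variable $\theta'$ is uniform, and $\mathbb E[Y\mid\theta']=(1-\tau)\mu(\theta')$. A sign with mean $u$ has entropy $\log2-\sum_{i\ge1}u^{2i}/(2i(2i-1))$. Comparing the series term by term,
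$$H(Y\mid\theta')-H(Y\mid\theta)\ge\frac{1-(1-\tau)^2}{2}\,\mathbb E\mu(\theta)^2\ge\frac{\tau}{400}.$$
The last step uses $|\mu(\theta)|\ge0.99|\theta|/4$ and $\mathbb E\theta^2=1/12$. Together with (5), this proves (1).

For the restricted cost, work on the almost sure event that $P_n\to P$ weakly. The training inputs are then dense in $\mathcal X$. Since (4) also holds for restricted attacks, the right side of (5) bounds $\limsup_n\inf_{\operatorname{conv}\mathcal H}L$.

Take any $f_n\in\mathcal F_T$. Pad its list of splits to length $ST$; without loss of generality the thresholds lie in $[-1,2]$. Every subsequence has a further subsequence along which the features are constant and the thresholds converge. Build $(X,Y,Z)$ and $O$ as above for the limiting splits.

Couple $(X_n,Y_n)\sim P_n$ so that it converges to $(X,Y)$ in probability. Let $Z_n$ be the training input nearest to $Z$ in Euclidean distance. By bounded convergence, $\mathbb E\,d_x^2(X_n,Z_n)<\epsilon$ for large $n$.

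Each $Z_j$ equals $X_j$ or $X'_j$, so it has no atoms. Hence the vector $O_n$ of outcomes of the splits of $f_n$ at $Z_n$ satisfies $\mathbb P((O_n,Y_n)=(O,Y))\to1$. These variables take values in a fixed finite set, so along the subsequence
$$\liminf L(f_n)\ge\lim H(Y_n\mid O_n)=H(Y\mid O)\ge H(Y\mid\theta').\qquad\square$$

### A.2 The upper bounds

We use Hoeffding's lemma: if $U$ lies in an interval of length $R$, then $\beta\log\mathbb Ee^{U/\beta}\le\mathbb EU+R^2/(8\beta)$ for every $\beta>0$.

**Lemma A.2.** The softmax $\Phi$ built from $(b,J,\mathcal D)$ has the following properties.

(i) Suppose $g'$ has values in an interval of length 2 and depends only on the outcomes of the splits in $\Gamma\subset\Sigma$. Then
$$\Phi(g+g')\le\Phi(g)+\langle\nabla\Phi(g),g'\rangle+2W_{b,J}(\Gamma).$$

(ii) If $g\le-12\kappa\,\bar c_b/\rho^2$, then $\Phi(g)\le W_{b,J}(\Sigma)/m$.

*Proof.* (i) By monotonicity, $\Delta_E=\Phi_E(g+g')-\Phi_E(g)$ lies between $\min_Eg'$ and $\max_Eg'$. If all splits of $\Gamma$ are on frozen features, then $g'$ is constant and the claim holds. Otherwise let $l_0$ be the least level of a split of $\Gamma$ outside $J$. If $l_0=0$, then $W_{b,J}(\Gamma)\ge1$, and the claim follows from $\Delta_{\mathcal D}\le\max g'$.

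Suppose $l_0\ge1$. A split $(j,a)$ with $j\notin J$ separates $b$ from $C$ exactly when $C$ has a recorded split on feature $j$ that is on the same side of $b_j$ and at least as far away. That recorded split has level at least $\operatorname{lev}(b_j-a)$. Thus $g'$ is constant on each $l_0$-class $E$, and $\Delta_E$ equals this constant.

For an $(l+1)$-class $E$ with $l\ge l_0$, Hoeffding's lemma gives
$$\Delta_E\le\sum_{E'}\pi_{E'}\Delta_{E'}+\frac{4}{8\cdot3^l},\qquad \pi_{E'}\propto\exp(\Phi_{E'}(g)/\beta_l).$$
Also $\nabla\Phi_E=\sum_{E'}\pi_{E'}\nabla\Phi_{E'}$. By induction, the total error is at most $\sum_{l\ge l_0}3^{-l}/2\le3^{-l_0}\le W_{b,J}(\Gamma)$.

(ii) A recorded split of level $l\ge1$ contributes at least $4^{l-1}\rho^2$ to $\bar c_b$. Since $l(3/4)^l\le81/64<3/\log9$ for integers $l\ge1$, we have $3\kappa4^l\ge3^l\log(9^lm)$. Hence
$$g(C)\le-\sum_{l\ge1}3^l|A_l(C)|\log(9^lm).$$

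Let $n_l$ count the splits of $\Sigma$ outside $J$ of level $l$. Evaluate the softmax from level 0 upward, enlarging each sum to all subsets of the splits of that level. Level 0 adds at most $n_0(\log2)/m$. Level $l\ge1$ removes the $l$-th term of the displayed bound and adds at most
$$3^l\log\big(1+9^{-l}/m\big)^{n_l}\le3^{-l}n_l/m.$$
These contributions sum to at most $W_{b,J}(\Sigma)/m$. $\square$

A sensitive shift may place a feature next to a heavily used threshold. The next lemma shows that freezing a few features removes this difficulty.

**Lemma A.3.** Suppose Assumption 3.1 holds. Fix $v\in\mathbb R^d$ and a collection $\Gamma$ of splits with total weight at most $N>0$. With probability at least $1-2e^{-q}$, there is a set $J$ of at most $q$ features occurring in $\Gamma$ such that $W_{X+v,J}(\Gamma)\le40NB\rho$.

*Proof.* Write $W_{X+v,\emptyset}(\Gamma)=\sum_j\varphi_j(X_j)$, grouping the splits by feature. Since $\int_{\mathbb R}3^{-\operatorname{lev}(t)}dt=4\rho$, we have $B\sum_j\int\varphi_j\le M$, where $M=4NB\rho$. Assumption 3.1 gives, for every set $K$ of features,
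$$\mathbb E\prod_{j\in K}\varphi_j(X_j)\le\prod_{j\in K}\Big(B\int\varphi_j\Big).\tag{6}$$

Let $\zeta=e^2M/q$ and $J=\{j:\varphi_j(X_j)>\zeta\}$. By (6), Markov's inequality and a union bound over sets of size $q$,
$$\mathbb P(|J|\ge q)\le(M/\zeta)^q/q!\le e^{-q}.$$
Next, use $e^u\le1+2u$ on $[0,1]$, expand the product and apply (6):
$$\mathbb E\exp\Big(\sum_{j\notin J}\varphi_j(X_j)/\zeta\Big)\le\mathbb E\prod_j\big(1+2\varphi_j(X_j)/\zeta\big)\le e^{2M/\zeta}.$$
So $\sum_{j\notin J}\varphi_j(X_j)>10M$ has probability at most $e^{-8M/\zeta}\le e^{-q}$. $\square$

**Lemma A.4.** If $x\in\mathcal X$ and $c_x(C)\le T^2$, then $\bar c_{x+v}(C)\le4c_x(C)$ for some $v\in V$.

*Proof.* Let $z$ in the closure of $C\cap\mathcal X$ attain $c_x(C)$, and put $u=Q(z-x)$. The vector $z-x-u$ lies in $\ker Q$ and has sup norm at most $1+T$. Choose $v\in V$ within $\rho/2$ of it. Then $\operatorname{dist}(x_j+v_j,C_j)\le|u_j|+\rho/2$. Whenever this distance exceeds $\rho$, it is at most $2|u_j|$. Square and sum over $j$. $\square$

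**Proof of Theorem 4.1.** The excess risk is at most 2, so we may assume $\bar\epsilon\le T$. Let
$$\Psi_t=\min_{\lambda\ge0}\{\lambda\epsilon+\mathbb EF_t(X,Y,\lambda)\}.$$

*Feasibility.* The cell containing $x$ has cost zero, and by Lemma A.4 it belongs to some expert's family. So $F_t$ is bounded below uniformly in $\lambda$, and the minimum exists. At $\lambda_t$, the right derivative of the objective is $\epsilon-\mathbb Ec_X(C)$ under the law in step 2. It is nonnegative, so $\mathbb Ec_X(C)\le\epsilon$.

This implies $\mathbb E\,\ell(f(C),Y)\le L_r(f)$ for every $f\in\operatorname{conv}\mathcal H'$. Indeed, choose $Z$ from a countable dense subset of $C\cap\mathcal X$ with $d_x^2(X,Z)\le c_X(C)+\xi$. Reset $Z=X$ with probability $\xi/(\epsilon+\xi)$ to obtain an attack, and let $\xi\to0$.

*Initial potential.* Take $\lambda=48\kappa/\rho^2$. The definition of $\mathcal D_\omega$ and Lemma A.2(ii) give $G_{\omega,0}\le0$. Hence
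$$\Psi_0\le48\kappa\epsilon/\rho^2+\beta D.\tag{7}$$

*One round.* At $\lambda=\lambda_t$, Lemma A.2(i) gives
$$G_{\omega,t+1}\le G_{\omega,t}+a_\omega,\qquad a_\omega=\langle\nabla\Phi_\omega,\ell_i(h_{t+1}(\cdot),y)\rangle,$$
because the new penalty in (3) cancels the error term. Each $a_\omega$ lies in $[\ell(0,y)-3,\ell(0,y)+1]$. Apply Hoeffding's lemma to the outer softmax, and then use the choice of $h_{t+1}$, the bound $\ell_i\le\ell$ and feasibility. For every $f\in\operatorname{conv}\mathcal H'$,
$$\Psi_{t+1}-\Psi_t\le\mathbb E\,\ell_i(h_{t+1}(C),Y)+\frac2\beta\le L_r(f)+\frac2\beta.\tag{8}$$

*Final potential.* Let $\Gamma$ consist of the splits of $h_1,\dots,h_T$, with weight 2 per occurrence, and those of $\Sigma$, with weight $1/m$. Its total weight is at most $3ST$, and the total penalty in $G_{\omega,T}$ is $W_\omega(\Gamma)$. The trees depend on $P$ but not on the draw of $X$, so Lemma A.3 applies.

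Fix any attack $(X,Y,Z)$, and let $C$ be the cell containing $Z$. Call an outcome *good* if $c_X(C)\le T^2$ and the conclusion of Lemma A.3 holds for all $v\in V$. The other outcomes have probability at most
$$\epsilon/T^2+2|V|e^{-q}\le2/(ST).$$

On a good outcome, take $v$ from Lemma A.4, $J$ from Lemma A.3, the intervals of $C$ on $J$, and the best line at $f_T(C)$. This expert's family contains $C$. Since a softmax dominates a maximum and $\ell_i$ is affine,
$$F_T(X,Y,\lambda_T)+\lambda_Tc_X(C)\ge T\ell(f_T(Z),Y)-2-120STB\rho.$$
On any other outcome, use the cell containing $X$. The penalty is at most $3ST$, and the losses at $X$ and $Z$ differ by at most 2. So the left side is at least $T\ell(f_T(Z),Y)-2-5ST$. Take expectations, use $\mathbb Ec_X(C)\le\epsilon$, and maximize over attacks:
$$\Psi_T\ge TL_r(f_T)-12-120STB\rho.\tag{9}$$

Combining (7), (8) and (9),
$$\begin{aligned}L_r(f_T)-L_r(f)&\le\frac{48\kappa\epsilon}{T\rho^2}+120SB\rho+3\sqrt{\frac DT}+\frac{12}T\\&\le168\Big(\frac{\kappa\bar\epsilon}T\Big)^{1/3}+3\sqrt{\frac DT}+\frac{132}T.\end{aligned}$$
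Finally, $\kappa\lesssim\log(2+|\Sigma|/(ST))$ and $D\lesssim(k+1)\log(3SBT)\log(2+|\Sigma|)$. $\square$

**Proof of Theorem 3.4.** Let $R(T)$ be the right side of (2). Suppose $f$ is a convex combination of at most $2N$ trees. Run Algorithm 1 for $N$ rounds, with those trees as $\mathcal H'$ and their splits as $\Sigma$. Since $|\Sigma|\le2SN$, Theorem 4.1 gives an average of $N$ trees with risk at most $L_r(f)+O(R(N))$.

Start from $f\in\operatorname{conv}\mathcal H$ with $L_r(f)\le L_*+R(T)$. It uses at most $2^jT$ trees for some $j\ge1$. Halve $j$ times. The total increase in risk is $O(\sum_{i\ge0}R(2^iT))$, and this is $O(R(T))$ because $R(2^iT)\le(1+i)2^{-i/3}R(T)$. $\square$

### A.3 Margins and the sensitive dimension

**Proof of Corollary 3.6.** For the upper bound, apply Theorem 3.4 to $\ell(u,y)=(\gamma-yu)_+$, for which $L_*\le0.1\gamma$. The stated number of trees gives $L_r(f_T)\le0.2\gamma$. Markov's inequality then bounds the adversarial error by $0.2$.

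For the converse, let $Y$ be uniform and $X\sim\nu_\theta$ with $\theta=2\gamma Y$. Take $p=\lceil400(1+2\sqrt{\bar\epsilon})^2/\gamma^2\rceil$. By (4), every attack satisfies
$$\mathbb E(\gamma-Yf^\circ(Z))_+\le(1+2\sqrt{\bar\epsilon})/\sqrt p\le0.05\gamma.$$
So the problem has fair margin $\gamma$, and the smooth model $f^\circ$ has adversarial error at most $0.05$.

Given an ensemble $f$ of $T\le\bar\epsilon/(8\gamma^3)$ trees, apply Lemma A.1 with $\theta'=0$ and $\Delta=2\gamma$. The cost is at most $\epsilon$, and $f(Z)$ is independent of $Y$. Thus $\mathbb P(Yf(Z)\le0)\ge1/2$. $\square$

**Proof of Proposition 3.5.** Encode a bit by a feature in $[0,\frac14]$ or $[\frac34,1]$. Positions within these intervals are independent and uniform, so Assumption 3.1 holds with $B=4$. Our attack will keep these relative positions.

*Construction.* Let $s=\lceil2S^2T/k\rceil$, $N=\lfloor k/(2s)\rfloor$ and $\eta=1/(6\sqrt s)$. For large $k$ we have $N\ge k/(4s)$. The sensitive features encode signs $\alpha_{gi},\sigma_{gj}$, for $g\le N$ and $i,j\le s$. Put
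$$f^\star=\frac1{Ns^2}\sum_{g,i,j}\alpha_{gi}\sigma_{gj}.$$
Each product is a tree with three splits, so $f^\star\in\operatorname{conv}\mathcal H$. The *type* of a point, viewed in $\mathbb Z_3$, is $1$ if $f^\star\ge\eta$, $-1$ if $f^\star\le-\eta$, and $0$ otherwise.

The other features store $S+1$ *shares* in $\mathbb Z_3$. Each share is one-hot encoded, with every bit repeated $M=\lceil32\epsilon/\eta\rceil$ times. Let $\mathcal X$ consist of the valid encodings whose shares sum to the type. Points of different types have squared fair distance at least $M/2$, and changing one share costs at most $2M$.

Under $P$, the label is uniform, all $\alpha_{gi}=1$, all $\sigma_{gj}=Y$, and the shares are uniform subject to having sum $Y$. Any attack changes the type with probability at most $2\epsilon/M$. Therefore
$$L_*\le L_r(f^\star)\le\ell(\eta,1)+4\epsilon/M\le\log2-\eta/8.$$

*Attack.* Fix $f\in\mathcal F_T$. Call $(g,i,j)$ *covered* if $\alpha_{gi}$ and $\sigma_{gj}$ occur in a common tree. At most $TS^2/4\le Ns^2/2$ triples are covered. Redraw all $\alpha_{gi}$ independently and uniformly, and set
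$$\sigma_{gj}=Y\operatorname{sign}\sum_{i:\,(g,i,j)\text{ uncovered}}\alpha_{gi},$$
breaking ties with independent fair coins. Then adjust the first share to match the new type.

A sum of $u\le s$ independent fair signs has expected absolute value at least $\sqrt{u/2}\ge u/\sqrt{2s}$ (Szarek, 1976). Covered terms have mean zero, so $\mathbb E[Yf^\star(Z)]\ge1/(2\sqrt{2s})\ge2\eta$.

The variable $Yf^\star(Z)$ is an average of $N$ independent block terms, each with second moment at most $1/s$. By Chebyshev's inequality, the type changes with probability at most $36/N$. The cost is thus at most $72M/N=O(s^{3/2}/k)=O(k^{-1/4})$, which is below $\epsilon$ for large $k$.

*Effect on the ensemble.* A single tree reads at most $S$ shares. These are uniform and independent of $Y$ and of the sensitive features. The signs $\sigma_{gj}$ that it reads equal $Y$ times a symmetric random vector. That vector is independent of $Y$ and of the signs $\alpha_{gi}$ that the tree reads, because all such pairs within a block are covered.

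Each tree's output is therefore independent of $Y$, and $\mathbb E[Yf(Z)]=0$. Since $\ell(u,y)\ge\log2-yu/2$, we get $L_r(f)\ge\log2$. Using $s\le3S^2T/k$, the excess risk is at least $\eta/8\ge\sqrt{k/T}/(84S)$. $\square$
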